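# On the criticality of Ising models inferred from heterogeneous populations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the pairwise (Ising) model inferred from all the magnetizations and correlations of $N$ binary units that share a hidden input. We call the inferred model critical if its specific heat per spin grows linearly in $N$, which forces its entropy to jump exactly at the fitted temperature. For identical units this is known not to happen. We prove, in two settings, that heterogeneity produces it without any interaction in the source.

In the first, logistic units respond to a finite-dimensional input, with fields and slopes that become dense in parameter space. Under third-moment conditions the pairwise model misses only $o(N)$ of the information, even if direct couplings of bounded total strength per spin are present. Without such couplings it is critical and obeys Zipf's law whenever the limiting conditional entropy ranges over an interval. For Gaussian parameters, no direct couplings and an input uniform in the unit ball, the missed information has exact order $N(\log N)^{-3/2}$.

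In the second, conditionally independent units form finitely many groups of generic sizes, with arbitrary responses. For almost every value of the moments, the inferred model is critical if and only if the normalized moments violate a Bell (cut) inequality. The proof rests on a phase rule that we deduce from Ax's transcendence theorem.

## 1 Introduction

Simultaneous recordings of many neurons or financial assets are often summarized by the Ising model that reproduces their means and pair correlations. Two findings made this practice influential. The fitted model accounts for most of the dependence among the units [1]. It also looks critical: its specific heat peaks near the fitted temperature, and the probabilities of its configurations follow Zipf's law [2, 3]. Whether these are properties of the system or of the fit has been debated ever since.

Mastromatteo and Marsili [4] argued that inference itself drives models towards phase transitions. Mastromatteo's thesis [5] develops this for the two-parameter fully connected ferromagnet, where typical data are mapped to the coexistence line at zero field. Its Section 3.5 leaves open the regime in which the number of inferred parameters grows with $N$, and asks whether heterogeneous systems behave like homogeneous ones. Recent work has found the same collapse in large neural recordings, for the Curie–Weiss model [6] and for models constrained on a few projections of the activity [7].

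A second line of work shows that a hidden fluctuating input produces Zipf's law and a diverging specific heat [8, 9, 10, 11]. These results concern the source distribution, or fits that constrain the whole distribution of the population activity. Both contain interactions of all orders.

For the pairwise model the evidence has pointed the other way. If the units are identical, it misses an extensive amount of information and its specific heat does not grow with $N$ [8, 11]; see also [12]. The heterogeneous simulations reported in the preprint version of [8] suggested that it has, in general, no linear growth either. Its success at small $N$ need not extend to large $N$ [13], although there is numerical support for some densely interacting sources [14].

We show that the homogeneous case is misleading. Section 2 recalls the inverse problem and defines criticality. Section 3 treats broadly heterogeneous logistic units. There the pairwise model is exact up to $o(N)$, and for conditionally independent units it inherits Zipf's law from the source. Section 4 treats finitely many groups of conditionally independent units and decides, for generic group sizes and almost all data, whether the inferred model is critical. All $N(N+1)/2$ parameters are fitted in both cases. The proofs are in the appendices.

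## 2 Binary inference

This section fixes the notation and relates the usual signatures of criticality to a single random variable.

### 2.1 The inverse problem

Let $s\in\{-1,1\}^N$, and let $\phi(s)$ list the operators $s_i$ and $s_is_j$, $i<j$. A pairwise model is a distribution $q_g(s)\propto e^{g\cdot\phi(s)}$. We write $S$ for the Shannon entropy and $H(m)$ for the entropy of one spin of mean $m$.

For a strictly positive source $p$ there is a unique pairwise model $p^\star$ with $\langle\phi\rangle_{p^\star}=\langle\phi\rangle_p$, the *inferred model*. It has the largest entropy among distributions with these moments [15], and
$$D_{KL}(p\|p^\star)=S(p^\star)-S(p).$$
When only $T$ independent samples are available, we use the L-2 regularized estimator
$$\hat g=\arg\min_g\Big[-\sum_{t=1}^T\log q_g(s^{(t)})+\frac\lambda2|g|^2\Big],\qquad \lambda>0\text{ fixed}. \tag{1}$$

### 2.2 Signatures of criticality

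**Definition 2.1.** Let $q_N$ be strictly positive distributions on $N$ spins. The energy per spin and the specific heat are
$$E_N(s)=-\frac1N\log q_N(s),\qquad \mathcal C_N=N\operatorname{Var}_{q_N}(E_N).$$
Let $S_N(\beta)$ be the entropy of the distribution proportional to $q_N^\beta$. The sequence is *critical* if $\liminf \mathcal C_N/N>0$.

It obeys *Zipf's law* on $(u_-,u_+)$ if its $n$-th largest probability is $n^{-1+o(1)}$ whenever $N^{-1}\log n$ tends to a point of $(u_-,u_+)$.

The link among these notions is known [3, 9, 10]. Appendix A proves it in the form we need.

**Proposition 2.1.**

1. If $q_N$ is critical, there is $\ell>0$ such that $\liminf [S_N(\beta)-S_N(\beta')]/N\ge\ell$ for all $0<\beta<1<\beta'$.
2. If the law of $E_N$ under $q_N$ converges to $\nu$, then $\mathcal C_N/N\to\operatorname{Var}\nu$, and Zipf's law holds on every open interval contained in the support of $\nu$.

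A critical model in this sense sits exactly at a discontinuous transition in temperature. This is different from an ordinary second-order point.

## 3 Inference in the presence of hidden fields

We first consider an Ising system whose external fields change from sample to sample through an unobserved input.

### 3.1 Statistical model

Fix a law $\rho$ on $\mathbb R^r$ with finite third moment. The source is
$$p(s)=\int P(s|z)\,\rho(dz),\qquad P(s|z)=\exp\Big(\sum_i\theta_i(z)s_i+\sum_{i<j}K_{ij}s_is_j-\Lambda(z)\Big), \tag{2}$$
where $\theta_i(z)=h_i+a_i\cdot z$, the matrix $K$ is symmetric, and $\Lambda(z)$ normalizes $P$. The parameters $w_i=(h_i,a_i)$ and $K$ may depend on $N$. Throughout this section we assume, for fixed $B$ and $\kappa$, that
$$\frac1N\sum_i|w_i|^3\le B,\qquad \max_i\sum_j|K_{ij}|\le\kappa .$$

**Definition 3.1.** The population is *broad* if every open ball of $\mathbb R^{1+r}$ contains some $w_i$ for all large $N$.

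This holds almost surely if the $w_i$ are independent samples from a law of full support.

### 3.2 The large $N$ limit

**Theorem 3.1.** *Let the population be broad.*

1. *One has $D_{KL}(p\|p^\star)=o(N)$.*

2. *Suppose that $K=0$ and that the empirical law of the $w_i$ converges weakly to $\varpi$. Put*
$$\sigma(z)=\int H\big(\tanh(h+a\cdot z)\big)\,\varpi(dh,da).$$
*Then the energy per spin of $p^\star$, sampled under $p^\star$, converges in law to $\sigma(z)$ with $z\sim\rho$. In particular*
$$\mathcal C_N/N\to\operatorname{Var}_\rho\sigma .$$
*The inferred model is critical unless $\sigma$ is $\rho$-almost surely constant. It obeys Zipf's law on every open interval contained in $\sigma(\operatorname{supp}\rho)$.*

3. *Under the assumptions of part 2, let $T/(N\log N)\to\infty$. Then the law of the energy per spin of the model (1), sampled under that model, converges in probability to the same limit.*

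The proof (Appendices B.1–B.4) uses a few units of large slope as an internal record of $z$. In the source, parallel units with different thresholds switch on in a nearly fixed order. Departures from that order are measured by a nonnegative *quadratic* function of the spins. Hence they are rare in every distribution with the same pair correlations. This is enough to fix the whole law of the recorded input.

### 3.3 Finite $N$ corrections

For conditionally independent units, the missed information is governed by the cube of the largest available slope.

**Definition 3.2.** For $L,R\ge2$, the population has *resolution* $(L,R)$ if for every unit vector $e\in\mathbb R^r$ and every $|t|\le R$ some spin satisfies $|w_i-L(-t,e)|\le L^{-6}$.

The number of spins needed for this does not depend on $N$.

**Theorem 3.2.** *Let $K=0$, and let $\rho$ be supported in $\{|z|\le R-1\}$.*

1. *If the population has resolution $(L,R)$, then*
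$$D_{KL}(p\|p^\star)\le CNL^{-3}+C\log N .$$

2. *Suppose that on some ball $V$ the measure $\rho$ dominates $b$ times Lebesgue measure and $|\partial_e^3\Lambda|\ge bN$, for some $b>0$ and some unit vector $e$. If $L\ge1$ and $\max_i|a_i|\le L$, then*
$$D_{KL}(p\|p^\star)\ge cNL^{-3}-C\log N .$$

*The positive constants depend only on $r,R,B$ and, in part 2, on $b$ and $V$.*

The proof is in Appendix B.5.

### 3.4 Example: Gaussian disorder

**Corollary 3.3.** *Let $K=0$, let $\rho$ be uniform in the unit ball, and let $w_1,w_2,\dots$ be independent standard Gaussian vectors. Almost surely, $p^\star$ is critical, obeys Zipf's law on a nonempty interval, and*
$$D_{KL}(p\|p^\star)\asymp\frac{N}{(\log N)^{3/2}},\qquad \sum_iH(\langle s_i\rangle_p)-S(p)\asymp N .$$
*If the $w_i$ are instead conditioned on $|w_i|\le A$, with $A$ fixed and large enough, then almost surely $D_{KL}(p\|p^\star)\asymp N$ and $p^\star$ is still critical.*

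The second quantity displayed is the multi-information. In the Gaussian case the fraction of it captured by the pairwise model tends to one, although slowly. The last sentence shows that criticality does not need unbounded slopes. The proof is in Appendix B.6.

## 4 Typical properties for finitely many groups

We now allow arbitrary responses, which may all be weak, and ask which data lead to a critical model. As in [5, Section 3.3], "typical" refers to the uniform measure on the set of possible moments.

### 4.1 The space of moments

Let $z\sim\rho$ take values in any probability space. Given $z$, the spins are independent with means $m_i(z)\in(-1,1)$. They are divided into $k$ groups, whose fractions tend to $\pi_1,\dots,\pi_k>0$. We call the sizes *generic* if the $2^k$ subset sums of the $\pi_a$ are distinct.

The population is *$\varepsilon$-close* to reference responses $M_1(z),\dots,M_k(z)\in(-1,1)$ if $|m_i(z)-M_a(z)|\le\varepsilon$ for all $z$ and all $i$ in group $a$.

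For $m\in[-1,1]^k$, let $\varphi(m)$ list the $m_a$ and the $m_am_b$, $a\le b$. The moments of the reference responses are
$$x=(\mu_a,c_{ab})=\int\varphi(M(z))\,\rho(dz)\ \in\ \mathcal G=\operatorname{conv}\varphi([-1,1]^k).$$
Every interior point of $\mathcal G$ arises in this way.

**Definition 4.1.** For $x$ interior to $\mathcal G$, let $\Gamma(x)$ be the symmetric matrix indexed by $0,\dots,k$, with unit diagonal and
$$\Gamma_{0a}=\frac{\mu_a}{\sqrt{c_{aa}}},\qquad\Gamma_{ab}=\frac{c_{ab}}{\sqrt{c_{aa}c_{bb}}}.$$
The *cut polytope* is $\mathrm{CUT}=\operatorname{conv}\{vv^{\mathsf T}:v\in\{-1,1\}^{k+1}\}$.

The entries of $\Gamma$ are the cosines of the angles among $1,M_1,\dots,M_k$ in $L^2(\rho)$. The inequalities defining $\mathrm{CUT}$ are known as cut or Bell inequalities [16].

### 4.2 A criterion for criticality

**Theorem 4.1.** *Let the sizes be generic. There is a relatively closed set $\mathcal N\subset\operatorname{int}\mathcal G$ of Lebesgue measure zero such that, for all $x\in\operatorname{int}\mathcal G\setminus\mathcal N$, the following holds.*

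1. *If $\Gamma(x)\notin\mathrm{CUT}$, there is $\varepsilon>0$ such that $p^\star$ is critical for every population $\varepsilon$-close to reference responses with moments $x$.*
2. *If $\Gamma(x)\in\mathrm{CUT}$ and $\varepsilon=0$, then $p^\star$ is not critical. Near $\beta=1$, its entropy $S_N(\beta)/N$ converges to an analytic function.*

Macroscopic correlations force several phases to coexist in the inferred model, as observed in [5, 6, 7]. The difficulty is to decide whether these phases have different entropies. We use the following phase rule, where
$$\mathcal H(m)=\sum_a\pi_aH(m_a).$$

**Theorem 4.2.** *Let $Q$ be a real polynomial on $\mathbb R^k$. Let $m(\beta)$ and $m'(\beta)$ be real-analytic solutions in $(-1,1)^k$, on an open interval of $\beta$, of the mean-field equations*
$$\pi_a\operatorname{arctanh}m_a=\beta\,\partial_aQ(m),\qquad a=1,\dots,k. \tag{3}$$
*If $\mathcal H(m(\beta))=\mathcal H(m'(\beta))$ on that interval, then*
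$$\sum_a\pi_a\delta_{|m_a|}=\sum_a\pi_a\delta_{|m'_a|}.$$
*For generic sizes, $|m_a|=|m'_a|$ for every $a$.*

Both theorems are proved in Appendix C.

### 4.3 Examples

**One group.** For $k=1$ one always has $\Gamma\in\mathrm{CUT}$. The two coexisting phases have opposite magnetizations and equal entropies. This is the case solved in [5, 6, 8].

**Two groups.** Three coplanar, pairwise non-parallel unit vectors can be placed, after sign changes and relabelling, at angles $0<\alpha<\alpha+\gamma<\pi$. They violate the cut inequality $\Gamma_{ab}+\Gamma_{bc}-\Gamma_{ac}\le1$, because
$$\cos\alpha+\cos\gamma-\cos(\alpha+\gamma)-1=4\sin\frac\alpha2\sin\frac\gamma2\cos\frac{\alpha+\gamma}2>0. \tag{4}$$
Thus criticality is typical near any two nonconstant, non-proportional affine responses to one scalar input.

**A continuum of responses.** The same observation gives open sets of critical populations arbitrarily near any continuous family.

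**Corollary 4.3.** *Let $L^2(\rho)$ be infinite-dimensional. Let $m_i(z)=m(i/N,z)$, where $\sup|m|<1$ and $u\mapsto m(u,\cdot)$ is continuous on $[0,1]$ in the supremum norm. Arbitrarily close to this population, in the supremum norm, there is a ball of populations whose inferred models are all critical.*

*Proof.* Cut $[0,1]$ into at least three short intervals of generic lengths, and take one response from each. Replace the first three, which are close to each other, by $M$ and $M\pm v$, with $v$ small and $M,v$ linearly independent. By (4), a cut inequality is strictly violated.

A much smaller perturbation makes $1,M_1,\dots,M_k$ linearly independent. Affine maps close to the identity then keep the responses inside the cube and produce all nearby means and covariances. So $x$ is interior, and it can be moved off $\mathcal N$. Apply Theorem 4.1. ∎

## 5 Conclusion

An exactly fitted Ising model can have a diverging specific heat, a transition at precisely the fitted temperature and Zipf's law when the source has no interactions at all. It can at the same time capture asymptotically all of the multi-information. These observations, even taken together, therefore do not establish that a system is tuned to a critical point.

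For these properties, heterogeneous and homogeneous inverse problems are not equivalent. Two groups already suffice for criticality, and for generic group sizes the cut polytope separates the two behaviors up to a null set.

Our results concern the large $N$ limit, and Section 4 assumes exact moments. We have not treated typicality under the Jeffreys prior, which is the other notion used in [4, 5].

## Appendix A. Binary inference

### A.1 Proof of Proposition 2.1

There are $2^N$ configurations, so $q_N(E_N>\log2+y)\le e^{-Ny}$. Since also $E_N\ge0$, the laws of $E_N$ are tight and $E_N^2$ is uniformly integrable. Convergence in law to $\nu$ therefore gives $\mathcal C_N/N\to\operatorname{Var}\nu$.

Let $N^{-1}\log n\to u$, and take $u<u'<u''$ in an open interval contained in $\operatorname{supp}\nu$. The configurations with $E_N\in(u',u'')$ have total probability at least some $c>0$. There are thus at least $ce^{Nu'}\ge n$ of them for large $N$. So the $n$-th largest probability lies between $e^{-Nu''}$ and $1/n$. Letting $u''\downarrow u$ proves Zipf's law.

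The function $f(\beta)=\log\sum_sq_N(s)^\beta$ is convex, with $f(1)=0$ and $S_N=f-\beta f'$. Hence $S_N(\beta)\ge f(\beta)/(1-\beta)$ for $0<\beta<1$, and the reverse inequality holds for $\beta>1$. For each $u\in\operatorname{supp}\nu$,
$$f(\beta)=\log\big\langle e^{(1-\beta)NE_N}\big\rangle\ge(1-\beta)Nu-o(N).$$
The entropy jump per spin is therefore at least the diameter of $\operatorname{supp}\nu$. Applying this along subsequences proves part 1, with $\ell=2(\liminf\mathcal C_N/N)^{1/2}$. ∎

### A.2 Comparison with a trial energy

**Lemma A.1.** *If $q>0$ and $\sum_se^{-F(s)}\le\Xi$, then*
$$S(q)\le\langle F\rangle_q+\log\Xi,\qquad\langle|F+\log q|\rangle_q\le\langle F\rangle_q-S(q)+2\log(1+\Xi).$$

*Proof.* The variable $X=F+\log q$ has mean $\langle F\rangle_q-S(q)$, and $\langle e^{-X}\rangle_q\le\Xi$. Jensen's inequality gives $-\langle X\rangle_q\le\log\Xi$ and $\langle\max(-X,0)\rangle_q\le\log(1+\Xi)$. ∎

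## Appendix B. Hidden fields

Here $\mathbb E$ is the joint average over $z$ and $s$ in (2). Constants $C$ may depend on $r,B,\kappa$ and the third moment of $\rho$. Constants $C_R$ may also depend on $R$.

### B.1 A quadratic approximation with a quadratic error

**Lemma B.1.** *For measurable $f:[-R,R]\to[0,1]$, put*
$$Y=-R+\int_{-R}^Rf,\qquad\Delta(t)=\int_{-R}^t(1-f),$$
$$W=\iint_{-R<t'<t<R}(t-t')f(t)(1-f(t'))\,dt'\,dt .$$
*For every real or complex $\psi\in C^3$,*
$$\Big|\psi(Y)-\psi(-R)-\int_{-R}^Rf(t)\big[\psi'(t)-\psi''(t)\Delta(t)\big]dt\Big|\le\|\psi'''\|_\infty W .$$

*Proof.* The function $t-\Delta(t)$ has derivative $f$ almost everywhere and runs from $-R$ to $Y$. Hence
$$\psi(Y)-\psi(-R)=\int_{-R}^Rf(t)\,\psi'(t-\Delta(t))\,dt .$$
Expand $\psi'$ to first order at $t$. The remainder is at most $\|\psi'''\|_\infty\Delta(t)^2/2$, and
$$\frac{\Delta(t)^2}2=\int_{-R}^t(1-f(t'))\big(\Delta(t)-\Delta(t')\big)dt'\le\int_{-R}^t(1-f(t'))(t-t')\,dt'.\qquad∎$$

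Both the approximation and the error $W$ have degree two in $f$.

### B.2 Reading the input from the spins

Assume resolution $(L,R)$, and fix a unit vector $e$. Divide $[-R,R]$ into $\lfloor2RL^7/3\rfloor$ equal cells. Their length lies between $3L^{-7}$ and $4L^{-7}$.

For each midpoint $t_j$, choose a spin $i_j$ with $|w_{i_j}-L(-t_j,e)|\le L^{-6}$. These spins are distinct, because the target points are at least $3L^{-6}$ apart. Set $f=(1+s_{i_j})/2$ on cell $j$. Lemma B.1 then defines an affine function $Y_e(s)$ and a nonnegative quadratic function $W_e(s)$. Put
$$\eta=\sup_e\Big[\mathbb EW_e+\big(\mathbb E(Y_e-e\cdot z)^2\big)^{1/2}\Big],\qquad\tau=\int_{|z|>R-1}(1+|z|)^3\rho(dz).$$

**Lemma B.2.** *One has $\eta\le C_R/L+C(\tau+\sqrt\tau)$. If $K=0$ and $\tau=0$, then $\eta\le C_RL^{-3}$.*

*Proof.* Since $|Y_e|\le R$ and $W_e\le(2R)^3/6$, the event $|z|>R-1$ contributes at most $4\tau$ to each expectation.

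Now fix $|z|\le R-1$ and put $y=e\cdot z$. For $t$ in cell $j$,
$$|\theta_{i_j}(z)-L(y-t)|\le(R+2)L^{-6}. \tag{5}$$
The other spins add at most $\kappa$ to the field on $i_j$. Conditioning on them gives
$$\Pr\big(f(t)\ne\mathbf 1_{t<y}\,\big|\,z\big)\le C_Re^{-2L|t-y|}. \tag{6}$$
As $Y_e-y=\int(f-\mathbf 1_{t<y})\,dt$, Minkowski's inequality bounds its conditional $L^2$ norm by $C_R/L$.

If $t'<t$ and $f(t)(1-f(t'))=1$, then $f$ disagrees with the step function at whichever of $t,t'$ is farther from $y$. By (6),
$$\mathbb E[W_e|z]\le C_R\iint_{\mathbb R^2}(|u|+|u'|)e^{-L(|u|+|u'|)}du\,du'\le C_RL^{-3}.$$

If $K=0$, conditional independence gives $\operatorname{Var}(Y_e|z)\le2RL^{-7}$. By (5) and $|y|\le R-1$,
$$\mathbb E[Y_e|z]=\frac12\int_{-R}^R\tanh\big(L(y-t)\big)dt+O(R^2L^{-6})=y+O(e^{-2L}+R^2L^{-6}).$$
This proves the second bound. ∎

### B.3 Proof of Theorem 3.1, parts 1 and 2

Let $\hat z(s)=(Y_{e_1},\dots,Y_{e_r})$, where $e_1,\dots,e_r$ are the coordinate vectors. Then $\mathbb E|\hat z-z|^2\le r\eta^2$. Let $q>0$ be any distribution with the same first and second moments as $p$.

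**The law of $\hat z$ under $q$.** For every unit vector $e$,
$$\big|\langle\psi(e\cdot\hat z)\rangle_q-\mathbb E\psi(e\cdot z)\big|\le C\eta\,\big(\|\psi'\|_\infty+\|\psi'''\|_\infty\big). \tag{7}$$
This follows from three replacements.

- The function $(Y_e-e\cdot\hat z)^2$ is quadratic. Its mean under $q$ equals its mean under $p$, which is at most $C\eta^2$. So we may replace $e\cdot\hat z$ by $Y_e$.
- By Lemma B.1, replacing $q$ by $p$ in $\langle\psi(Y_e)\rangle$ costs at most $2\|\psi'''\|_\infty\mathbb EW_e$.
- Replacing $Y_e$ by $e\cdot z$ costs at most $\eta\|\psi'\|_\infty$.

**The entropy of $q$.** Both $\Lambda(\zeta)$ and $\log P(s|\zeta)$ are Lipschitz in $\zeta$, with constant at most $2\sum_i|a_i|\le CN$. Rounding $\zeta$ to a grid of mesh $1/N$ gives
$$\sum_s\max_{\zeta\in[-R,R]^r}P(s|\zeta)\le\Xi:=C(RN)^r. \tag{8}$$
Put $F(s)=-\log P(s|\hat z(s))$ and $S_c=-\mathbb E\log P(s|z)$. Then $S_c\le S(p)$, and the Lipschitz bounds give
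$$\langle F\rangle_p=S_c+O(N\eta),\qquad\langle\Lambda(\hat z)\rangle_p=\mathbb E\Lambda(z)+O(N\eta).$$
The function $F-\Lambda(\hat z)$ is quadratic in $s$, because $\hat z$ is affine. It has the same mean under $p$ and $q$. By Lemma A.1 and (8),
$$S(q)-\log\Xi\le\langle F\rangle_q\le S_c+CN\eta+\langle\Lambda(\hat z)\rangle_q-\mathbb E\Lambda(z). \tag{9}$$

**Part 1.** By compactness, a broad population has any fixed resolution for all large $N$. Also $\tau\to0$ as $R\to\infty$. By Lemma B.2 we can choose $R=R_N\le N$ growing slowly, and $L=L_N$, so that $\eta\to0$.

Apply (7) to $\psi(y)=e^{i\xi y}$. By Lévy's continuity theorem, the law of $\hat z$ under $q$ converges weakly to $\rho$. Its second moment equals that under $p$ and is bounded. So the convergence holds in the Wasserstein-1 distance.

Since $\Lambda/N$ is $C$-Lipschitz, (9) gives
$$\langle F\rangle_q\le S(p)+o(N),\qquad S(q)\le S(p)+o(N). \tag{10}$$
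Taking $q=p^\star$ proves part 1.

**Part 2.** Suppose in addition that $S(q)\ge S(p)-o(N)$, as is true for $p^\star$. By (10) and Lemma A.1, the variable $X=F+\log q$ satisfies $\langle|X|\rangle_q=o(N)$.

For $K=0$ we have $F(s)=N\sigma_N(\hat z)-U(s,\hat z)$, where
$$\sigma_N(\zeta)=\frac1N\sum_iH(\tanh\theta_i(\zeta)),\qquad U(s,\zeta)=\sum_i\theta_i(\zeta)\big(s_i-\tanh\theta_i(\zeta)\big).$$
For fixed $\zeta$ and $0<\gamma\le1$, Hoeffding's lemma gives
$$\sum_sP(s|\zeta)e^{\gamma|U(s,\zeta)|}\le2e^{C\gamma^2N(1+|\zeta|^2)}.$$
The function $U$ is also $CN$-Lipschitz in $\zeta$. Round $\hat z$ to the grid and sum over grid points. After enlarging $C$, we obtain
$$\Big\langle\exp\big(\gamma|U(s,\hat z)|-X-C\gamma^2N(1+|\hat z|^2)\big)\Big\rangle_q\le C\,\Xi .$$
Jensen's inequality yields $\gamma\langle|U|\rangle_q\le o(N)+C\gamma^2N$. As $\gamma$ is arbitrary, $\langle|U|\rangle_q=o(N)$. Therefore
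$$\Big\langle\Big|-\frac1N\log q-\sigma_N(\hat z)\Big|\Big\rangle_q\to0 .$$
The functions $\sigma_N$ are uniformly Lipschitz and converge pointwise to $\sigma$. Since $\hat z$ converges in law to $\rho$, the energy per spin converges in law to $\sigma(z)$. Proposition 2.1 gives the remaining claims. ∎

### B.4 Proof of Theorem 3.1, part 3

The preceding proof applies to any positive distributions $q_N$ satisfying
$$\epsilon_N:=\big\|\langle\phi\rangle_{q_N}-\langle\phi\rangle_p\big\|_\infty\to0,\qquad S(q_N)\ge S(p)-o(N). \tag{11}$$
Indeed, equality of moments was used only for explicit quadratic polynomials. The sum of their absolute coefficients is $O(RN)$ for $F-\Lambda(\hat z)$. For the others it is $O(R^3)$ at each fixed $\xi$. It suffices to take $R_N$ so slowly growing that $R_N^3\epsilon_N\to0$.

We check that $q_{\hat g}$ satisfies (11) in probability. Let $\bar\phi$ be the empirical moments and $\mathcal L(g)=-T^{-1}\sum_t\log q_g(s^{(t)})$. Comparison with $g=0$, and stationarity in (1), give
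$$|\hat g|^2\le\frac{2TN\log2}\lambda,\qquad\bar\phi-\langle\phi\rangle_{q_{\hat g}}=\frac{\lambda\hat g}T .$$
The last vector has norm $O(\sqrt{N/T})$. Hoeffding's inequality gives $\|\bar\phi-\langle\phi\rangle_p\|_\infty\to0$ in probability, so the first condition holds. Moreover
$$S(q_{\hat g})=\mathcal L(\hat g)+\lambda|\hat g|^2/T\ge\mathcal L(\hat g).$$

The ball containing $\hat g$ has a $1/N$-net of size $\exp O(N^2\log(TN))=e^{o(TN)}$. Rounding to this net changes each $\log q_g(s)$ by at most $2$. For fixed $g$, the ratio $\prod_tq_g(s^{(t)})/p(s^{(t)})$ has mean one. Markov's inequality and a union bound show that, for each $\delta>0$ and with probability tending to one,
$$\mathcal L(\hat g)\ge-\frac1T\sum_t\log p(s^{(t)})-\delta N .$$
By the tail bound in A.1, $\log p$ has variance $O(N^2)$. The average on the right is thus $S(p)+o(N)$ in probability, which proves the second condition. ∎

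### B.5 Proof of Theorem 3.2

**Upper bound.** For $K=0$, $\Lambda(z)=\sum_i\log(2\cosh\theta_i(z))$. The $i$-th term depends on one direction only. Its first and third derivatives in that direction are bounded by $|a_i|$ and $|a_i|^3$. Summing (7) over $i$ gives
$$\langle\Lambda(\hat z)\rangle_{p^\star}-\mathbb E\Lambda(z)\le CN\eta .$$
Now use (9) and the bound $\eta\le C_RL^{-3}$.

**Lower bound.** We construct a distribution with the same moments as $p$ and a larger conditional entropy. Let $V'$ be the ball concentric with $V$ and of half its radius. Let $\delta=c_0/L$, with $c_0$ a small constant. Then
$$\rho=\rho_0+\frac b3\int_{V'}\sum_{j=-1}^1\delta_{z+j\delta e}\,dz,\qquad\rho_0\ge0 .$$

Fix $z\in V'$ and put $m_i^j=\tanh\theta_i(z+j\delta e)$ for $j=-1,0,1$. Define $(\mathsf Am)^j=m^{j+1}-m^{j-1}$, with indices modulo 3, and set
$$m_i^j(\omega)=(e^{\omega\mathsf A}m_i)^j .$$
The matrix $e^{\omega\mathsf A}$ is orthogonal and fixes $(1,1,1)$. So the sums $\sum_jm_i^j(\omega)$ and $\sum_jm_i^j(\omega)m_l^j(\omega)$ do not depend on $\omega$.

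Let $v_i=1-(m_i^0)^2$ and $d_i=v_i|a_i|\delta$. Since $|a_i|\delta\le c_0\le1$, we have $|m_i^j-m_i^0|\le Cd_i$. The same bound, with a larger absolute constant, holds for $m_i^j(\omega)-m_i^0$ and its first two derivatives in $\omega$.

Choose $c_0$ so that $Cd_i\le v_i/4$. As $1-|m_i^0|\ge v_i/2$, all the new means stay at distance at least $v_i/4$ from $\pm1$. On the intervals involved, $|H'''|\le32/v_i^2$.

Let $G(\omega)=\sum_{i,j}H(m_i^j(\omega))$. The second-order Taylor polynomial of $H$ at $m_i^0$ contributes a constant to $G$. Differentiating the remainder gives
$$|G''(\omega)|\le C\sum_id_i^3/v_i^2\le CN\delta^3 .$$
On the other hand, $H'=-\operatorname{arctanh}$, so
$$G'(0)=-\delta\sum_i(a_i\cdot e)\big(m_i^1-2m_i^0+m_i^{-1}\big)=-\delta^3\,\partial_e^3\Lambda(z^*)$$
for some $z^*\in V$. The sign of $\partial_e^3\Lambda$ is constant on $V$. One small constant $\omega$ of the right sign therefore gives $G(\omega)-G(0)\ge cN\delta^3$ for every $z\in V'$.

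In the mixture $p$, replace each triple of product measures by the triple with means $m^j(\omega)$. The first and second moments are unchanged. The entropy of a mixture is at least the mean entropy of its components, so
$$S(p^\star)\ge S_c+cN\delta^3 .$$
Finally, (8) and Lemma A.1 with $F=-\log\max_\zeta P(s|\zeta)$ give $S(p)\le S_c+C\log N$. ∎

### B.6 Proof of Corollary 3.3

In the Gaussian case $h+a\cdot z$ is centred with variance $1+|z|^2$. So $\sigma$ is strictly decreasing in $|z|$, and Theorem 3.1 gives criticality and Zipf's law. The multi-information is of order $N$ by $S(p)\le S_c+C\log N$, strict concavity of $H$ and the law of large numbers.

Take $R=2$ and $L=c\sqrt{\log N}$, with $c$ small. Each ball of radius $L^{-6}/2$ around a point $L(-t,e)$ has Gaussian measure at least $N^{-1/2}$. A number of such balls polynomial in $L$ covers all these points. By the Borel–Cantelli lemma, the population almost surely has resolution $(L,2)$ for large $N$. Also $\max_i|a_i|=O(\sqrt{\log N})$ almost surely.

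With or without truncation, the uniform law of large numbers shows that $\Lambda/N$ converges locally in $C^3$. The limit is real-analytic, Lipschitz and strictly convex. It therefore cannot be a polynomial of degree at most two on any ball. Hence the hypothesis of Theorem 3.2, part 2, holds on some $V$ inside the unit ball, for large $N$. That theorem and the trivial bound $D_{KL}\le N\log2$ give both orders of magnitude.

Suppose finally that criticality failed with positive probability for cutoffs $A_j\to\infty$. For each $j$, choose a realization where it fails and where the law of large numbers holds. Then choose $N_j$ so large that:

- $\mathcal C_{N_j}/N_j\le1/j$;
- the $w_i$ are $1/j$-dense in the ball of radius $A_j$;
- their empirical law and third moment are within $1/j$ of those of the truncated Gaussian.

These populations form a broad sequence whose empirical law tends to the Gaussian. This contradicts Theorem 3.1, whose proof applies along subsequences. ∎

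## Appendix C. Finitely many groups

We use two published results.

**Ax's theorem** [17]. Let $f_1,\dots,f_n$, $n\ge1$, be analytic functions on an interval that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(f_1,\dots,f_n,e^{f_1},\dots,e^{f_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.

**O-minimality** [18, 19]. Call a set or function *definable* if it is first-order definable in the real field with the exponential and restricted analytic functions. A definable set is a finite union of analytic cells. If it has empty interior, its closure has measure zero. A definable function on an open set is analytic on some ball. A definable family of nonempty sets has a definable choice function.

### C.1 Proof of Theorem 4.2

Put $y_a=\operatorname{arctanh}m_a$ and $y'_a=\operatorname{arctanh}m'_a$. Modulo constants, the functions $2y_a$ and $2y'_a$ generate a free abelian group. Choose a basis $u_1,\dots,u_n$ consisting of integer combinations of them, and put $t_i=e^{u_i}$.

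Each $e^{2y_a}$ and $e^{2y'_a}$ is a positive constant times a Laurent monomial in $t$. Thus $m_a,m'_a\in\mathbb C(t)$. By (3), all the $y_a$, $y'_a$ and $u_i$ belong to $\mathbb C(\beta,t)$. Ax's theorem gives
$$\beta,t_1,\dots,t_n\ \text{ are algebraically independent.} \tag{12}$$
This is also true when $n=0$.

If some $y_a$ is constant, then (3) equates a constant to $\beta$ times an element of $\mathbb C(t)$. By (12), $y_a=0$. The same holds for $y'_a$. This settles the case $n=0$, so assume $n\ge1$.

List the nonconstant functions among the $y_a,y'_a$, up to sign and without repetition, as $\chi_1,\dots,\chi_l$. Put $\ell_j=\log(1+e^{2\chi_j})$.

**The functions $u_1,\dots,u_n,\ell_1,\dots,\ell_l$ are $\mathbb Q$-linearly independent modulo constants.** Suppose that $\sum n_j\ell_j+\sum k_iu_i$ is constant, with integer coefficients. Its exponential is a rational identity in $t$. By (12), that identity holds for all $t\in(0,\infty)^n$.

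Regard each $\chi_j$ as an affine function of a free variable $u\in\mathbb R^n$. Then $\sum n_j\log\cosh\chi_j(u)$ is affine. On a generic line with parameter $\tau$, we have $\chi_j=\pm(A_j\tau+B_j)$, where $A_j>0$ and the pairs $(A_j,B_j)$ are distinct. Hence
$$\sum_jn_jA_j\tanh(A_j\tau+B_j)$$
is constant, also for complex $\tau$.

If some $n_j\ne0$, take such a $j$ with $A_j$ largest. No other nonzero term has a pole at $\tau=(i\pi/2-B_j)/A_j$, which is a contradiction. So all $n_j$ vanish, and then all $k_i$ vanish.

**Conclusion.** These $n+l$ functions and their exponentials lie in $\mathbb C(\beta,t,\ell_1,\dots,\ell_l)$. By Ax's theorem this field has transcendence degree at least $n+l+1$. Thus $\ell_1,\dots,\ell_l$ are algebraically independent over $\mathbb C(\beta,t)$.

For $y=\pm\chi_j$ we have $H(\tanh y)=\ell_j-\chi_j-\chi_j\tanh\chi_j$. Equality of the two entropies gives
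$$\sum_j\Big(\sum_{a:\,y_a=\pm\chi_j}\pi_a-\sum_{a:\,y'_a=\pm\chi_j}\pi_a\Big)\ell_j\in\mathbb C(\beta,t).$$
Every bracket must vanish. The remaining coordinates are zero, so the first claim follows. For generic sizes, the two index sets in each bracket coincide, which gives the second. ∎

### C.2 The variational problem

Define
$$\mathcal S(x)=\max\Big\{\int\mathcal H\,d\nu:\int\varphi\,d\nu=x\Big\},\qquad\Psi(g)=\max_m\,[g\cdot\varphi(m)+\mathcal H(m)],$$
where $\nu$ ranges over probability measures on $[-1,1]^k$. Let $\Phi(g)$ be the set of maximizers in the second problem.

The function $\mathcal S$ is concave, and $\Psi(g)=\max_x[g\cdot x+\mathcal S(x)]$. Therefore
$$\mathcal S(x)\le\Psi(g)-g\cdot x, \tag{13}$$
with equality exactly when $-g$ is a supergradient of $\mathcal S$ at $x$. Such a $g$ exists at each interior point, and every optimal $\nu$ is then supported on $\Phi(g)$. Conversely, a measure on $\Phi(g)$ with moments $x$ is optimal and gives equality in (13).

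Since $H'$ diverges at $\pm1$, the points of $\Phi(g)$ lie in the open cube. They solve (3) with $Q=g\cdot\varphi$ and $\beta=1$.

**The set $\Phi(g)$ is finite.** Otherwise this definable set contains a nonconstant analytic arc. Construct $u_1,\dots,u_n$ and $t$ along the arc as in C.1, with $n\ge1$. Now (3) gives $u_i\in\mathbb C(t)$. So $\mathbb C(u,t)$ has transcendence degree at most $n$, contradicting Ax's theorem.

We also note a direct consequence of Definition 4.1:
$$\Gamma(x)\in\mathrm{CUT}\iff\text{some }\nu\text{ with moments }x\text{ has }|m_a|=\sqrt{c_{aa}}\text{ a.s. for all }a. \tag{14}$$

### C.3 The exceptional set

Let $d=k(k+3)/2$. Let $\mathcal B$ be the set of interior points $x$ with $\Gamma(x)\notin\mathrm{CUT}$ for which there are $g$ and $m^0,\dots,m^d\in\Phi(g)$ such that
$$x\in\operatorname{conv}\{\varphi(m^j)\},\qquad\mathcal H(m^0)=\dots=\mathcal H(m^d).$$
This set is definable. We show that it has empty interior.

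Suppose otherwise. Then $g$ and the $m^j$ can be chosen as analytic functions of $x$ on a ball, where we may also assume that the Jacobian $Dg$ has constant rank. On this ball $\mathcal S(x)=\mathcal H(m^0(x))$ and $g=-\nabla\mathcal S$. In particular, $Dg$ is symmetric.

The level sets of $g$ are manifolds with tangent space $\ker Dg$. On each of them $m^0$ takes values in the finite set $\Phi(g)$. So $m^0$, and hence $\mathcal S$, is locally constant there. It follows that $g\perp\ker Dg$, that is, $g\in\operatorname{range}Dg$.

The vector field $(Dg)^+g$, where $+$ denotes the pseudoinverse, is analytic because the rank is constant. Along an integral curve $x(\tau)$ we have
$$g(x(\tau))=e^\tau g(x(0)).$$
The points $m^j(x(\tau))$ are therefore analytic solutions of (3), with $\beta=e^\tau$ and a fixed $Q$. Their entropies are equal. By Theorem 4.2, $|m_a^j|$ does not depend on $j$. Then (14) gives $\Gamma(x(0))\in\mathrm{CUT}$, a contradiction.

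Inside $\operatorname{int}\mathcal G$, define
$$\mathcal N=\overline{\mathcal B}\ \cup\ \{x:\Gamma(x)\in\partial\,\mathrm{CUT}\},$$
where the boundary is taken among matrices with unit diagonal. The second set is null because the $c_{aa}$ and the off-diagonal entries of $\Gamma$ are smooth coordinates for $x$.

By Carathéodory's theorem, if $x\notin\mathcal N$ and $\Gamma(x)\notin\mathrm{CUT}$, then
$$\operatorname{Var}_\nu\mathcal H>0\quad\text{for every optimal }\nu. \tag{15}$$

### C.4 Proof of Theorem 4.1

Let $\bar m(s)\in[-1,1]^k$ be the vector of group magnetizations.

**Part 1.** If the claim fails, there is a sequence of populations with $N\to\infty$, $\varepsilon\to0$, group fractions tending to $\pi$, and $\mathcal C_N/N\to0$.

We first bound $S(p^\star)$ from below. For $i$ in group $a$, write
$$m_i(z)=M_a(z)+\alpha_i(M(z))+\xi_i(z),$$
where $\alpha_i$ is affine and $\xi_i$ is orthogonal to $1,M_1,\dots,M_k$ in $L^2(\rho)$. The Gram matrix of these functions depends only on $x$, and it is invertible because $x$ is interior. Hence $|\alpha_i|\le C\varepsilon$ on the cube and $|\xi_i|\le C\varepsilon$.

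Draw $M'$ from a fixed optimal measure, independently of $z$. Consider conditionally independent spins with means
$$M'_a+\alpha_i(M')+\xi_i(z).$$
For small $\varepsilon$ these lie in $(-1,1)$, since $M'$ takes finitely many values in the open cube. This source has the same first and second moments as $p$. Its conditional entropy gives
$$S(p^\star)\ge N\mathcal S(x)-o(N). \tag{16}$$

Now put $F(s)=N\mathcal H(\bar m(s))$. Stirling's formula gives $\sum_se^{-F}\le e^{o(N)}$, and moment matching gives $\langle\varphi(\bar m)\rangle_{p^\star}\to x$. Pass to a subsequence along which the law of $\bar m$ under $p^\star$ converges to some $\nu$.

By Lemma A.1 and (16), $\int\mathcal H\,d\nu\ge\mathcal S(x)$. So $\nu$ is optimal and $\langle F\rangle_{p^\star}-S(p^\star)=o(N)$. The second inequality of that lemma shows that $E_N-\mathcal H(\bar m)\to0$ in $L^1(p^\star)$. By Proposition 2.1 and (15),
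$$\mathcal C_N/N\to\operatorname{Var}_\nu\mathcal H>0,$$
a contradiction.

**Part 2.** Here $\Gamma(x)$ is interior to $\mathrm{CUT}$. The function
$$H(\sqrt c)=\log2-\sum_{n\ge1}\frac{c^n}{2n(2n-1)}$$
is concave. By Jensen's inequality and (14), $\mathcal S=\sum_a\pi_aH(\sqrt{c_{aa}})$ near $x$. So (13) has a unique case of equality $g$, given by
$$g\cdot\varphi(m)=\frac12\sum_a\pi_aJ_am_a^2,\qquad J_a=\frac{\operatorname{arctanh}\sqrt{c_{aa}}}{\sqrt{c_{aa}}}>1 .$$

By uniqueness, $p^\star$ is invariant under permutations within groups. Hence $p^\star\propto e^{Ng_N\cdot\varphi(\bar m)}$. The vector $g_N$ minimizes the convex function
$$\Psi_N(g')-g'\cdot\langle\varphi(\bar m)\rangle_p,\qquad\Psi_N(g')=\frac1N\log\sum_se^{Ng'\cdot\varphi(\bar m(s))}.$$
By Stirling's formula these functions converge locally uniformly to $\Psi(g')-g'\cdot x$, whose only minimizer is $g$. Convexity gives $g_N\to g$, and so
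$$\Psi_N(\beta g_N)\to\sum_a\pi_a\max_{|m|\le1}\Big[\frac{\beta J_a}2m^2+H(m)\Big].$$

Each term is a Curie–Weiss pressure, which is analytic for $\beta J_a>1$. The functions are convex in $\beta$, so their derivatives converge there too. Thus
$$S_N(\beta)/N=(1-\beta\partial_\beta)\,\Psi_N(\beta g_N)$$
has an analytic limit near $\beta=1$. By Proposition 2.1, $p^\star$ is not critical. ∎

## References

[1] E. Schneidman, M. J. Berry II, R. Segev and W. Bialek. Weak pairwise correlations imply strongly correlated network states in a neural population. *Nature* 440 (2006), 1007.

[2] G. Tkačik, E. Schneidman, M. J. Berry II and W. Bialek. Spin glass models for a network of real neurons. arXiv:0912.5409.

[3] T. Mora and W. Bialek. Are biological systems poised at criticality? *J. Stat. Phys.* 144 (2011), 268.

[4] I. Mastromatteo and M. Marsili. On the criticality of inferred models. *J. Stat. Mech.* (2011), P10012.

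[5] I. Mastromatteo. *On the typical properties of inverse problems in statistical mechanics.* PhD thesis, arXiv:1311.0190.

[6] D. P. Carcamo and C. W. Lynn. Emergence of criticality in models of real neurons. arXiv:2609.09438.

[7] L. Di Carlo, F. Mignacco, C. W. Lynn and W. Bialek. Neural subspaces, minimax entropy, and mean-field theory for networks of neurons. arXiv:2508.02633.

[8] J. H. Macke, M. Opper and M. Bethge. Common input explains higher-order correlations and entropy in a simple model of neural population activity. *Phys. Rev. Lett.* 106 (2011), 208102. Preprint version: arXiv:1009.2855.

[9] D. J. Schwab, I. Nemenman and P. Mehta. Zipf's law and criticality in multivariate data without fine-tuning. *Phys. Rev. Lett.* 113 (2014), 068102.

[10] L. Aitchison, N. Corradi and P. E. Latham. Zipf's law arises naturally in structured, high-dimensional data. arXiv:1407.7135.

[11] M. Nonnenmacher, C. Behrens, P. Berens, M. Bethge and J. H. Macke. Signatures of criticality arise in simple neural population models with correlations. arXiv:1603.00097.

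[12] S. Amari, H. Nakahara, S. Wu and Y. Sakai. Synchronous firing and higher-order interactions in neuron pool. *Neural Comput.* 15 (2003), 127.

[13] Y. Roudi, S. Nirenberg and P. E. Latham. Pairwise maximum entropy models for studying large biological systems: when they can work and when they can't. *PLoS Comput. Biol.* 5 (2009), e1000380.

[14] L. Merchan and I. Nemenman. On the sufficiency of pairwise interactions in maximum entropy models of networks. *J. Stat. Phys.* 162 (2016), 1294.

[15] M. J. Wainwright and M. I. Jordan. Graphical models, exponential families, and variational inference. *Found. Trends Mach. Learn.* 1 (2008), 1.

[16] M. Deza and M. Laurent. *Geometry of Cuts and Metrics.* Springer, 1997.

[17] J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93 (1971), 252.

[18] L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.* 85 (1994), 19.

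[19] L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.
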